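# A Sharp Threshold on the Number of Documents for Novel Word Detection in Separable Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many documents are needed to find all the novel words of a separable topic model with $K$ topics and a symmetric Dirichlet($\alpha$) prior. Recovering the topic matrix exactly takes $K$ documents, however long they are. Detecting the novel words takes $(1+o(1))\ln K/\kappa(\alpha)$, where $1/\kappa(\alpha)$ is explicit and increases from $e$ to $2e$. Above this threshold, linear programming succeeds on documents of polynomial length. Below it, every algorithm fails on some topic matrix with a polynomial vocabulary, even given the prior and infinitely long documents. The underlying geometric result is the sharp threshold for independent Dirichlet points to be in convex position. For uniform points in a $d$-dimensional simplex it lies at $(1.224\ldots)^d$ points, up to polynomial factors.

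## I. Introduction

Topic models explain the word counts of a corpus through a few shared distributions over the vocabulary. This paper asks how few documents can reveal the words that are peculiar to each of them.

We use the setting of Ding, Ishwar and Saligrama [1]. The $K$ topics are the columns of a column-stochastic $W\times K$ matrix $\beta$. The mixing weights of $M$ documents are the columns of a $K\times M$ matrix $\theta$, drawn independently from the Dirichlet$(\alpha,\dots,\alpha)$ prior [2]. Document $m$ consists of $N$ independent words drawn from column $m$ of $A=\beta\theta$, and $X$ is the matrix of word counts. We write $N=\infty$ when $A$ itself is observed. A word is **novel** if it has positive probability in exactly one topic, and $\beta$ is **separable** if every topic has a novel word.

Two tasks are distinguished in [1]. As $M\to\infty$, *detecting* the novel words is possible exactly when the normalized second moment of the prior is simplicial. *Estimating* $\beta$ is possible exactly when it is affine-independent. A Dirichlet prior satisfies both conditions, so in the limit the distinction disappears. We ask whether it reappears in a finite corpus, and we find an exponential gap. Define

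$$g(a)=a\ln a-a-\ln\Gamma(a),\qquad \kappa(\alpha)=\max_{s\ge1}\frac{g(s\alpha)-g(\alpha)}{s}. \tag{1}$$

Our findings can be summarized as follows.

**Theorem 1.** *Fix $\alpha>0$ and $\epsilon\in(0,1)$, and let $K\to\infty$. From $(1+\epsilon)\ln K/\kappa(\alpha)$ sufficiently long documents, a polynomial-time algorithm finds all novel words of any separable $\beta$ with probability tending to one. From $(1-\epsilon)\ln K/\kappa(\alpha)$ documents of any length, every algorithm fails with probability tending to one on some separable $\beta$ with $W\le K^{O(1)}$. Exact recovery of every separable $\beta$ requires $K$ documents.*

The main step is to decide when $K$ independent Dirichlet points are all vertices of their convex hull. The natural way to separate a point from the others is by the tangent hyperplane to a level set of the logarithmic barrier. A union bound over pairs then gives the wrong constant. We obtain the right one by turning the hyperplane once, so that it passes through a point it had failed to separate. The resulting bounds are non-asymptotic and uniform in $\alpha$.

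A second contribution is the converse. A novel word whose row is not extreme might still be recognized by its likelihood, its frequency, or an exact linear relation. We rule out all such methods with polynomially many decoy words, chosen without knowledge of $\theta$.

Section II reviews related work. Section III gives the geometric threshold, Section IV the converse, and Section V the algorithm for finite $N$. Section VI evaluates the bounds. The longer proofs are in the appendix.

## II. Related Work

Provable learning of separable topics began with [3]. The simplicial condition was shown to be necessary for detection in [4] and [1], by exchanging a novel word with an indistinguishable non-novel one. Our converse builds on that idea.

The guarantees we know of need at least $K$ documents. For fixed $\alpha$, the bound in [1, Lemma 3] on the event studied here becomes informative at $M$ of order $K^6$. The bound of [5] contains a term polynomial in $K$ that does not shrink with $N$. The minimax analyses [6], [7] assume that $\theta$ has rank $K$.

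In factor models, pure variables can be found by comparing covariances entrywise, even with more factors than samples [8]. A logarithmic order is therefore plausible in advance. What we add is the exact constant, which depends on neither the vocabulary size nor the margin, and a converse against all algorithms. Our algorithm is essentially the robust-loner test of Arora, Ge, Kannan and Moitra [9].

In stochastic geometry, the closest result is that of Bárány and Füredi [10]. Uniform points in a $d$-dimensional ball leave convex position at $2^{d/2}$ points, up to polynomial factors. We know of no earlier counterpart for the simplex. The constant $2e$, our limit as $\alpha\to\infty$, occurs in the work of Donoho and Tanner on Gaussian polytopes with subexponentially many vertices [11]. Stochastic separation theorems [12] give sharp bounds for Fisher's discriminant, a particular separator that can fail at subexponential sample sizes under exponential tails.

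The threshold for capturing a *typical* point is a different quantity. It was studied in [13] and, for the simplex, in [14]. We follow that literature in comparing half-space depth with a Chernoff bound by exponential tilting; see Pafis [15] for the sharp comparison on convex bodies. Our version also covers $\alpha<1$, where log-concavity fails. A distinction between one and two offending points, similar to ours, arises for Pareto points in [16].

## III. The Simplicial Condition in a Finite Corpus, Its Threshold, and the Underlying Geometry

In this section $N=\infty$.

**Notation:** $B_k$ is row $k$ of a matrix $B$. For a nonzero $v\in\mathbb R_+^M$, let $\bar v=Mv/\sum_m v_m$. Let $\Delta=\{x\in(0,\infty)^M:\sum_m x_m=M\}$. The gamma law with shape $a$ and mean one is $\mathsf G_a$. We assume that $\beta$ has no zero row. "With high probability" (w.h.p.) refers to $K\to\infty$.

### A. Detection versus Estimation

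We apply the simplicial condition of [1] to the sample instead of the prior.

**Condition 1 (Simplicial Corpus).** The corpus is *simplicial* if no row $\bar\theta_k$ lies in the convex hull of the other rows.

Each $\bar A_w$ is a convex combination of the $\bar\theta_k$, with positive weight exactly on the topics that contain $w$. So, as observed in [1], under Condition 1 a word is novel if and only if $\bar A_w$ is an extreme point. Novel words of the same topic give the same point. Estimation needs much more.

**Proposition 1.** *If $M\ge K$, then almost surely $A$ determines a separable $\beta$ up to column order. If $M<K$, then for every estimator there is a separable $\beta$ with $W=K+2$ that it recovers exactly with probability zero.*

### B. The Threshold

Write $\theta_{km}=G_{km}/S_m$, where the $G_{km}$ are iid $\mathsf G_\alpha$ and $S=\sum_kG_k$. Membership in a cone is unaffected by rescaling rows and columns. Condition 1 therefore says that $\bar G_1,\dots,\bar G_K$ are in convex position. These points are iid with the symmetric Dirichlet law on $\Delta$, which we call $\mathsf D_\alpha$.

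**Lemma 1.** *The maximum in (1) is attained at a unique $t\in(2,e)$, and*

$$g(t\alpha)-g(\alpha)=t\kappa,\qquad \alpha g'(t\alpha)=\kappa. \tag{2}$$

*As $\alpha$ increases from $0$ to $\infty$, $\kappa=\kappa(\alpha)$ decreases from $1/e$ to $1/(2e)$.*

From now on $t$ denotes this maximizer.

**Theorem 2 (Convex Position).** *There is an absolute constant $c>0$ such that for all $\alpha>0$, $K\ge2$ and $M\ge3$,*

$$\Pr(\text{Condition 1 fails})\le 9\,(Ke^{-\kappa M})^2,$$

$$\Pr(\text{Condition 1 holds})\le 3\exp\!\big(-c\,M^{-7/2}Ke^{-\kappa M}\big).$$

The transition thus occurs at $M=\ln K/\kappa(\alpha)+O(\ln\ln K)$, even if $\alpha$ varies with $K$. The case $\alpha=1$ is the uniform distribution on a simplex.

### C. Geometric Intuition

Define the barrier and its tangent half-spaces by

$$J(x)=-\sum_m\ln x_m,\qquad I=\alpha J,\qquad H_z=\Big\{y\in\Delta:\sum_m \frac{y_m}{z_m}\le M\Big\}.$$

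The function $J$ is strictly convex, with minimum $0$ at $\mathbf 1$. The density of $\mathsf D_\alpha$ is proportional to $e^{-(\alpha-1)J}$.

**The Barrier Measures Depth:** The next lemma shows that about $e^{I(x)}$ random points are needed to capture $x$.

**Lemma 2.** *For $z\in\Delta$, $\mathsf D_\alpha(H_z)\le e^{-I(z)}$. Every closed half-space containing $x\in\Delta$ has $\mathsf D_\alpha$-measure at least $e^{-I(x)}/\big(6eM^2\sqrt{1+I(x)}\big)$.*

Convex position is first lost at a topic whose weights are unusually even across the documents. A row with $I\approx\kappa M$ has probability about $e^{-\kappa M}$. So at $K\approx e^{\kappa M}$ such a row both appears and is captured.

**Turning the Hyperplane Once:** If $x$ is not a vertex, some other point $y$ lies in $H_x$. Counting these pairs yields only the value $s=2$ in (1). We therefore pass to $z(x,y)$, the minimizer of $J$ on the line through $x$ and $y$. Both points lie on the boundary of $H_{z(x,y)}$, so a third point must lie in that half-space. The new half-space has a weaker Chernoff bound, but on average the loss is only a constant.

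**Lemma 3.** *Let $M\ge3$, $p\in[0,1]$, $y\in\Delta$ and $x\sim\mathsf D_\alpha$. Then*

$$\mathbb E\big[e^{-pI(z(x,y))};\,y\in H_x\big]\le3\,\mathbb E\big[e^{-pI(x)};\,y\in H_x\big].$$

## IV. Decoy Words and an Algorithm-Independent Converse

Two parameters of $\beta$ matter in the remaining results, as they do in [1]. The first is the least word probability $\eta=\min_w\frac1K\sum_k\beta_{wk}$. The second is a number $b\in(0,1)$ with $\beta_{wk}\le b\sum_l\beta_{wl}$ for all non-novel $w$ and all $k$.

**Theorem 3 (Necessity).** *Fix $\alpha>0$ and $\epsilon\in(0,1)$. There are a constant $C$ and a sequence $\delta_K\to0$ with the following property. Let $M\le(1-\epsilon)\ln K/\kappa$ and $N\le\infty$. For every detector, even one that knows $K$ and $\alpha$, there is a separable $\beta$ with*

$$W\le K^C,\qquad \eta\ge K^{-C},\qquad b=1/2$$

*on which it outputs the set of novel words with probability at most $\delta_K$.*

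The matrix $\beta$ is fixed before $\theta$ is drawn, so it cannot be tailored to a captured row. Instead, we construct random non-novel words whose rows have, with inverse-polynomial probability, exactly the law of a captured row. Let $F=\mathsf G_\alpha^{\otimes M}$.

**Lemma 4 (Decoys).** *Let $M=\lfloor(1-\epsilon)\ln K/\kappa\rfloor$, and let $\mathcal K_1$ be a set of $\lfloor K/3\rfloor$ topics. There are constants $B,C$ and a random vector $v\in[0,1/2]^K$, independent of $G$, supported on $\mathcal K_1$ and with $\sum_kv_k\ge1$, such that the following holds w.h.p. over $G_{\mathcal K_1}$. The conditional law $\nu$ of $v^\top G$ given $G_{\mathcal K_1}$ satisfies $\nu\ge K^{-C}F$ on a set $\Omega\subset[0,B]^M$, determined by $G_{\mathcal K_1}$, with $F(\Omega)\ge K^{-1+\epsilon/3}$.*

## V. Algorithm and Analysis

For finite $N$ the vertices must be separated by a margin. Just above the threshold, the margin is already of constant order.

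**Lemma 5.** *Fix $\alpha,\epsilon>0$ and let $M=\lceil(1+\epsilon)\ln K/\kappa\rceil$. There are constants $\gamma\in(0,1)$ and $C_0\geq1$ such that w.h.p., for every $k$:*

1. *$\bar\theta_k$ is at $\ell_\infty$ distance at least $\gamma$ from the convex hull of the other rows;*
2. *$\rho_k:=\frac KM\sum_m\theta_{km}$ lies in $[1/C_0,C_0]$.*

**Algorithm 1 (input: counts $X$, tolerance $\zeta$).** All distances are in $\ell_\infty$.

1. For each word $w$, let $V_w$ be the set of rows $\bar X_{w'}$ farther than $2\zeta$ from $\bar X_w$.
2. Declare $w$ novel if $\bar X_w$ is farther than $2\zeta$ from the convex hull of $V_w$.
3. Assign two novel words to the same topic if their rows are within $2\zeta$.

**Computational Efficiency:** Step 2 solves $W$ linear programs, each with $O(W)$ variables and $O(W+M)$ constraints.

**Statistical Efficiency:** Surplus documents can be discarded, so it suffices to treat one value of $M$.

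**Theorem 4 (Sufficiency).** *Fix $\alpha,\epsilon>0$ and let $M=\lceil(1+\epsilon)\ln K/\kappa\rceil$. There are constants $c,C>0$ such that, if $\zeta=c(1-b)$ and*

$$N\ge C\,\frac{\ln K\,\ln W}{\eta\,(1-b)^2},$$

*then Algorithm 1 finds all novel words and groups them correctly w.h.p., uniformly over separable $\beta$.*

The rarest word is unlikely to appear at all unless $MN\gtrsim1/\eta$. For fixed $b$, the length above is within logarithmic factors of that requirement. The hard instances of Theorem 3 satisfy the hypothesis with $N$ polynomial in $K$, so the two theorems match on a common class.

## VI. Numerical Illustration

We ran no experiments. The table evaluates the first bound of Theorem 2. It lists a number of ideal documents ($N=\infty$) that suffices with probability $0.95$. The simulations of [1] use $K=100$ and $\alpha=0.03$.

| $\alpha$ | $\kappa(\alpha)$ | $K=10^2$ | $K=10^4$ | $K=10^6$ |
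|---|---|---|---|---|
| $0.03$ | $0.322$ | 23 | 37 | 51 |
| $1$ | $0.203$ | 36 | 59 | 81 |
| any | $>1/(2e)$ | 40 | 65 | 90 |

## VII. Conclusion and Discussion

Under a symmetric Dirichlet prior, detection takes between $e\ln K$ and $2e\ln K$ documents to first order, while exact estimation takes $K$.

**Second Moments Do Not Determine the Count:** Consider the prior that picks a uniformly random pure topic with probability $1/(K\alpha+1)$, and equal weights otherwise. It is exchangeable with $\mathbb E\theta_{km}^2=(\alpha+1)/(K(K\alpha+1))$, so its first two moments are those of the Dirichlet prior. Yet for fixed $\alpha$ and $M=o(K^2)$, rows $\theta_1$ and $\theta_2$ coincide w.h.p. A novel word of topic 1 can then be exchanged with an equally frequent word split between topics 1 and 2. The second moment decides whether detection is eventually possible [1], but no bound based on it alone can recover our result.

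**Limitations:** We treat only symmetric priors, and Theorems 3 and 4 keep $\alpha$ fixed. The exponent $C$ in Theorem 3 grows as $\epsilon\to0$. A detector that knows the prior may do better on a prescribed small vocabulary, such as $W=O(K)$. We leave that case open.

## Appendix

Constants $c,C$ are absolute in parts A–E. In parts F–I they may depend on $\alpha$ and $\epsilon$, and $K$ is large.

### A. Proof of Proposition 1

If $M\ge K$, the rows of $\theta$ are almost surely linearly independent. The extreme points give $\bar\theta$ up to row order. The equation $A=B\bar\theta$ then has a unique solution $B$, and normalizing its columns gives $\beta$.

If $M<K$, let $\beta$ consist of half the $K\times K$ identity matrix followed by the rows $u^\top/2$ and $(\mathbf 1-u)^\top/2$. Take $u$ uniform on $(0,1)^K$. The data are a function of $\theta$ and $u^\top\theta$. For fixed $\theta$ and fixed internal randomness, the set of $u$ on which an estimator is right meets each fiber of $u\mapsto u^\top\theta$ at most once. The fibers have positive dimension, so this set is null. Fubini's theorem finishes the proof. ∎

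### B. Proof of Lemma 1

Put $h(a)=ag'(a)$. Binet's formula gives $h(a)=\int_0^\infty e^{-u}\varphi(u/a)\,du$, where

$$\varphi(u)=\frac1{1-e^{-u}}-\frac1u=\frac12+\sum_{n\ge1}\frac{2u}{u^2+4\pi^2n^2}.$$

Since $\varphi'(u)=u^{-2}-(2\sinh(u/2))^{-2}>0$, the function $\varphi$ increases from $1/2$ to $1$. Hence $h$ decreases from $1$ to $1/2$. The series gives $\varphi(u/2)\ge\frac14+\frac12\varphi(u)\ge\frac34\varphi(u)$, so $h(2a)\ge\frac34h(a)$.

Let

$$\Phi(s)=g(s\alpha)-g(\alpha)=\int_1^sh(\alpha u)\,\frac{du}{u}.$$

The derivative of $\Phi(s)/s$ has the sign of $h(\alpha s)-\Phi(s)$, which is strictly decreasing in $s$. At $s=2$ this quantity is at least $(\frac34-\ln2)h(\alpha)>0$. At $s=e$ it is negative because $h$ decreases. This proves $t\in(2,e)$ and (2). Finally, $\Phi(s)$ decreases in $\alpha$ from $\ln s$ to $\frac12\ln s$, uniformly for $s\in[2,e]$. ∎

We record a consequence. For $x\sim\mathsf D_\alpha$, the Dirichlet integral gives

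$$\mathbb E\,e^{-(s-1)I(x)}=\exp\big(-M\Phi(s)+g(sM\alpha)-g(M\alpha)\big). \tag{3}$$

Since $0<h<1$, it follows that

$$e^{-t\kappa M}\le\mathbb E\,e^{-(t-1)I(x)}\le t\,e^{-t\kappa M}. \tag{4}$$

### C. Proof of Lemma 2

Let $Y_1,\dots,Y_M$ be iid gamma variables with shape $\alpha$ and scale one. Then $\bar Y\in H_z$ if and only if $\sum_m(1-1/z_m)Y_m\ge0$. The exponential of this sum has mean $\prod_mz_m^\alpha=e^{-I(z)}$, which proves the first claim.

Write a half-space containing $x$ as $\{y\in\Delta:\langle d,y\rangle\ge0\}$. If $\sum_md_m\ge0$, it contains some cyclic shift of every $y$. Its measure is then at least $1/M$.

Otherwise let $z$ minimize $J$ on the half-space, so that $I(z)\le I(x)$ and $\langle d,z\rangle=0$. The Lagrange condition reads $\lambda d_m=\mu-1/z_m$ with $\lambda>0$. Pairing it with $z$ gives $\mu=1$, so the half-space is $H_z$. Rescaling $Y_m$ by $z_m$ gives

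$$\mathsf D_\alpha(H_z)=e^{-I(z)}\,\mathbb E[e^{-Z};Z\ge0],\qquad Z=\sum_m(z_m-1)Y_m.$$

By cyclic shifts, each of $Z\ge0$ and $Z\le0$ has probability at least $1/M$. Also $\mathbb EZ=0$. Since $(u-1)^2\le2M(u-1-\ln u)$ on $(0,M]$, we have $\operatorname{Var}Z\le2MI(z)$. With $R=3M\sqrt{1+I(x)}$, Chebyshev's inequality gives $\Pr(|Z|>R)\le1/(4M)$.

Suppose that $\Pr(0\le Z\le1)<1/(4M)$. Then $[-R,0]$ and $[1,R]$ each have mass at least $1/(2M)$. A linear combination of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal [17]. So the density of $Z$ is at least $1/(2MR)$ on $(0,1)$. In either case $\Pr(0\le Z\le1)\ge1/(2MR)$, which proves the second claim. ∎

We combine this with a theorem of Hayakawa, Lyons and Oberhauser [18]. If every closed half-space containing $x\in\mathbb R^d$ has probability at least $q$, then some number $n_0\le(3d+1)/q$ of iid points contain $x$ in their convex hull with probability at least $1/2$. Splitting $n$ iid points $y_i\sim\mathsf D_\alpha$ into groups of size $n_0$ gives

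$$\Pr\big(x\notin\operatorname{conv}(y_1,\dots,y_n)\big)\le2\exp\Big(-\frac{c\,n\,e^{-I(x)}}{M^3\sqrt{1+I(x)}}\Big). \tag{5}$$

### D. Proof of Lemma 3

Fix a line through $y$, and let $z$ minimize $J$ on it. Stationarity gives

$$\sum_m u_m/z_m=M\quad\text{for every point $u$ of the line.} \tag{6}$$

The derivative of $J$ at $x$ in the direction $y-x$ is $M-\sum_my_m/x_m$. So a point $x\ne y$ of the line satisfies $y\in H_x$ exactly when $x=x_\tau:=(1-\tau)z+\tau y$ for some $\tau\in[0,1)$.

Put $P_m=y_m/z_m$. By (6) we may assume $P_1\ge1$. Let

$$D(\tau)=J(x_\tau)-J(z)=-\sum_m\ln(1-\tau+\tau P_m).$$

Then $D$ is convex and nonnegative, $D(0)=0$, and $e^{-D(\tau)}\ge(1-\tau)^{M-1}$.

Use polar coordinates centered at $y$ in the $(M-1)$-dimensional set $\Delta$. On our segment, the law of $\tau$ has density proportional to

$$w(\tau)=e^{-(\alpha-1)D(\tau)}(1-\tau)^{M-2}.$$

Since $e^{-pI(x_\tau)}\ge e^{-pI(z)}e^{-\alpha D(\tau)}$, it suffices to show

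$$\int_0^1we^{-\alpha D}\,d\tau\ge\frac13\int_0^1w\,d\tau. \tag{7}$$

*Case $\alpha\ge1$.* Convexity gives $D(\tau/3)\le D(\tau)/3$. Hence

$$w(\tau/3)\,e^{-\alpha D(\tau/3)}\ge e^{-(\alpha-1)D(\tau)}(1-\tau/3)^{2M-3}\ge w(\tau).$$

The last step uses $2M-3\le3(M-2)$ and $(1-\tau/3)^3\ge1-\tau$. Integrating proves (7).

*Case $\alpha<1$.* Put $1-\tau=e^{-u}$ and $\chi(u)=(M-1)u-D$. Then

$$e^{\chi(u)}=\big(e^{-u}+(1-e^{-u})P_1\big)\prod_{m\ge2}\big(1+(e^u-1)P_m\big),$$

so $\chi$ is nonnegative and nondecreasing. We have $w\,d\tau=e^{-\alpha(M-1)u-(1-\alpha)\chi(u)}du$. Therefore

$$\int_0^1 we^{-\alpha D}d\tau\ge\int_0^\infty e^{-2\alpha(M-1)u-(1-\alpha)\chi(2u)}du=\frac12\int_0^1 w\,d\tau.\qquad∎$$

### E. Proof of Theorem 2

Write $x_k=\bar G_k$. These points are almost surely distinct.

*First bound.* We may assume $Ke^{-\kappa M}\le1$. Suppose $x_1$ is a convex combination of the other points. Since $x_1\in H_{x_1}$, some $x_j$ with $j\ne1$ lies in $H_{x_1}$. Let $z=z(x_1,x_j)$.

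By (6), both $x_1$ and $x_j$ lie on the boundary of $H_z$. The combination puts positive weight outside $j$, so some $x_l$ with $l\notin\{1,j\}$ lies in $H_z$. Given $x_1$ and $x_j$, this has probability at most

$$\min\{1,Ke^{-I(z)}\}\le(Ke^{-I(z)})^{t-2}.$$

Sum over $j$, and apply Lemma 3, Lemma 2 and (4) in turn:

$$\begin{aligned}\Pr(x_1\text{ is not a vertex})&\le3K^{t-1}\,\mathbb E\big[e^{-(t-2)I(x_1)};\,x_2\in H_{x_1}\big]\\&\le3K^{t-1}\,\mathbb E\,e^{-(t-1)I(x_1)}\le\frac9K\,(Ke^{-\kappa M})^2.\end{aligned} \tag{8}$$

A union bound over the $K$ points completes this part.

*Second bound.* Let $Q(\ell)=\Pr(I(x_1)\le\ell)$. The vector $u=(\ln G_{1m})_m$ has a log-concave density, and

$$J(x_1)=M\ln\Big(\frac1M\sum_me^{u_m}\Big)-\sum_mu_m$$

is convex in $u$. By Prékopa's theorem, $Q$ is log-concave. With $p=t-1\in(1,2)$, the function

$$f(\ell)=\frac{p\,e^{-p\ell}Q(\ell)}{\mathbb E\,e^{-pI(x_1)}}$$

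is therefore a log-concave probability density on $[0,\infty)$. Differentiating (3) and using (2), we find that its mean is

$$\ell_0=\frac1p+\kappa M-\frac{h(tM\alpha)}t\in[\kappa M,\kappa M+1].$$

A log-concave density on the line is, at its mean, at least $1/e$ times its maximum [19]. A density on $[0,\infty)$ with mean $\ell_0$ has maximum at least $1/(2\ell_0)$. With (4), these facts give

$$Q(\ell_0)\ge\frac{e^{p\kappa M}e^{-t\kappa M}}{2ep\,\ell_0}\ge\frac{c\,e^{-\kappa M}}M.$$

So, except with probability $\exp(-cKe^{-\kappa M}/M)$, one of the first $\lfloor K/2\rfloor$ points has $I\le\kappa M+1$. Apply (5) to the first such point and the last $\lceil K/2\rceil$ points. ∎

### F. Proof of Lemma 4

The argument is a second-moment form of soft covering [20], applied at geometrically decreasing scales.

*Step 1: the target set.* Let $\Lambda(x)=\alpha\sum_m(x_m-1-\ln x_m)$ and

$$\mathcal T=\{x\in[1/B,B]^M:\Lambda(x)\le(1-\epsilon/2)\ln K\}.$$

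The density of $\mathsf G_a$ is $u^{-1}\exp(g(a)-a(u-1-\ln u))$. By (2), under $\mathsf G_{t\alpha}$ both $\alpha(u-1-\ln u)$ and $\ln(d\mathsf G_{t\alpha}/d\mathsf G_\alpha)$ have mean $\kappa$.

Condition $\mathsf G_{t\alpha}$ on $[1/B,B]$. For large $B$, the two corresponding means are arbitrarily close to $\kappa$. Under the $M$-fold product of the conditioned law, w.h.p. $x\in\mathcal T$ and the likelihood ratio to $F$ is at most $K^{1-\epsilon/2}$. Hence

$$F(\mathcal T)\ge\tfrac12K^{-1+\epsilon/2}. \tag{9}$$

*Step 2: thinning.* Fix $x\in\mathcal T$, and let $F_x$ be the law of $(x_mY_m)_m$ for $Y\sim F$. Under $F_x$,

$$\ln\frac{dF_x}{dF}=\Lambda(x)+\alpha\sum_m(x_m-1)(Y_m-1).$$

By Chernoff's bound, $dF_x/dF\le K^{1-\epsilon/4}$ outside a set of $F_x$-measure at most $K^{-2\lambda}$. Here $\lambda\in(0,\epsilon/8)$ does not depend on $x$. Put $K'=\lceil K^\lambda\rceil$.

Take a block of $\lceil K^{1-\epsilon/8}\rceil$ iid rows from $F$. Accept each with probability $K^{-1+\epsilon/4}\,dF_x/dF$ if this is at most one, and reject it otherwise. W.h.p. at least $K'$ rows are accepted. The first $K'$ of them can be coupled to equal $K'$ iid rows from $F_x$, with failure probability $o(1)$ uniformly in $x$.

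*Step 3: the decoy.* Let $L\ge2$ be a large constant. In $\mathcal K_1$, reserve $L$ disjoint blocks at each level $j=0,\dots,M-1$. Blocks at level $0$ have $\lceil K^{1-\epsilon/8}\rceil$ topics, and the others have $K'$. Reserve $M$ further topics.

To draw $v$, pick one topic uniformly from each block and give it weight $L^{-j-1}$, where $j$ is the level. Give the $M$ further topics independent uniform weights in $[0,M^{-3}]$. Let $U$ be the contribution of these last topics to $v^\top G$.

W.h.p. their $M$ rows have all entries at most $M$, and each is at distance at least $M^{-C}$ from the span of the preceding ones. For the latter, note that a unit normal has a coordinate of size at least $M^{-1/2}$, and that $\mathsf G_\alpha$ gives an interval of length $\delta$ mass $O(\delta^{\min(\alpha,1)})$. Fix such rows. Then $U\in[0,1/M]^M$, and $U$ has a density $f_U\le M^{CM}$.

Now fix $x\in\mathcal T$, and replace each level-$0$ block by its $K'$ coupled rows from Step 2. For a choice $\omega$ of one row per block, let $y_\omega$ be the weighted sum. Let $Z$ be the average of $f_U(x-y_\omega)$ over all $\omega$. When the couplings succeed, the density of $\nu$ at $x$ is at least $K^{-L}Z$.

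*Step 4: first moment.* Put $\Pi=\prod_m\big(x_m^{-1}\sqrt{L\alpha/2\pi}\big)$. Below, $\sigma>0$ is independent of $x$ and $K$ and tends to zero as $L\to\infty$.

The coordinates of $y_\omega$ are independent. Coordinate $m$ has the form $x_mV+R$, where $V\sim\mathsf G_{L\alpha}$, and $R\ge0$ is independent of $V$ with mean at most $2/L$. Thus $R\le L^{-3/4}$ with probability at least $1-2L^{-1/4}$.

By Stirling's formula, the density of $V$ is asymptotic to $\sqrt{L\alpha/2\pi}$ as $L\to\infty$, uniformly within $2BL^{-3/4}$ of $1$. Since $\mathbb EZ$ is the expected density of $y_\omega$ at $x-U$, we obtain

$$\mathbb EZ\ge e^{-\sigma M}\Pi. \tag{10}$$

*Step 5: second moment.* Suppose $\omega$ and $\omega'$ agree on exactly the set $T$ of blocks. If $T$ is empty, $y_\omega$ and $y_{\omega'}$ are independent. Otherwise we claim that

$$\mathbb E[f_U(x-y_{\omega'})\mid\text{rows of }\omega]\le e^{\sigma M|T|}\,\Pi. \tag{11}$$

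If $T$ contains more than $L/2$ blocks at every level, then $|T|\ge M$, and (11) follows from $f_U\le M^{CM}$.

If not, let $j$ be the first level at which $T$ has $n_j\le L/2$ blocks. The left side of (11) is at most the supremum of the density of the unshared part of level $j$. A gamma density with shape $a>1$ and scale one is at most $(2\pi(a-1))^{-1/2}$. The supremum is therefore at most

$$\Pi\,\Big[(BL)^j\Big(1-\frac{n_j+1/\alpha}L\Big)^{-1/2}\Big]^M.$$

Since $|T|\ge\max\{1,\,jL/2+n_j\}$, this proves (11).

Two uniform choices agree on $T$ with probability at most $(K')^{-|T|}$. By (10) and (11),

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_T\Big(\frac{e^{2\sigma M}}{K'}\Big)^{|T|}=\Big(1+\frac{e^{2\sigma M}}{K'}\Big)^{LM}.$$

Choose $L$ so that $e^{2\sigma M}\le K^{\lambda/2}$. The ratio then tends to one, so $Z\ge\mathbb EZ/2$ w.h.p., uniformly in $x\in\mathcal T$.

*Step 6: conclusion.* On $\mathcal T$, both $1/\Pi$ and the density of $F$ are at most $K^{O(1)}$. Let $\Omega$ be the subset of $\mathcal T$ where the density of $\nu$ is at least $K^{-C}$ times that of $F$. For large $C$, each $x\in\mathcal T$ belongs to $\Omega$ with probability $1-o(1)$, uniformly. By Fubini's theorem and Markov's inequality, $F(\Omega)\ge F(\mathcal T)/2$ w.h.p. Now use (9). ∎

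### G. Proof of Theorem 3

Shorter or fewer documents can be simulated from $A$. So take $N=\infty$ and $M=\lfloor(1-\epsilon)\ln K/\kappa\rfloor$. Let $C$ be the constant of Lemma 4, rounded up to an integer.

*A random topic matrix.* Split the topics into $\mathcal K_1,\mathcal K_2,\mathcal K_3$, the first two of size $\lfloor K/3\rfloor$. Let $r_k=1$ outside $\mathcal K_3$, and let the $r_k$ be iid $\mathsf G_{\sqrt K}$ on $\mathcal K_3$. Create the following words, with coefficient vectors $v_w$:

- one novel word for each topic $k$, with $v_w=e_k/r_k$;
- $n=K^{C+3}$ decoys, with iid copies of the vector in Lemma 4.

Label these words in uniformly random order, and set $\beta_w=v_w^\top/(2n+4)$. One last word takes the remaining mass of every topic.

This matrix is independent of $G$. W.h.p. all $r_k$ lie in $[1/2,2]$, and then $\beta$ is a separable topic matrix satisfying the stated bounds with a larger constant. The matrix $A$ is a function of the rows $y_w=v_w^\top G$ and of $S=\sum_kG_k$. We give all of these to the detector.

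*Indistinguishable rows.* Condition on a value of $G_{\mathcal K_1}$ for which Lemma 4 holds. The novel words of $\mathcal K_2$ have iid rows with law $F$, and the decoys have iid rows with law $\nu$. Both laws are mixtures containing $F(\cdot\mid\Omega)$, with weights $F(\Omega)$ and $K^{-C}F(\Omega)$ respectively.

Generate each row by first choosing its mixture component. W.h.p. at least one novel word of $\mathcal K_2$ and at least $K$ decoys choose $F(\cdot\mid\Omega)$. Before drawing rows and labels, select one such novel word and $K$ such decoys. Call these the suspects.

Let $\mathcal F$ record $G_{\mathcal K_1}$, all labeled rows, the set of suspect labels, and the role of every other label. The suspects have iid rows. So given $\mathcal F$, the label $w^*$ of the novel suspect is uniform on $K+1$ values and independent of $r=(r_k)_{k\in\mathcal K_3}$.

*The column sums do not help.* Write $y_k=G_k/r_k$ for $k\in\mathcal K_3$. Then

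$$S=s_0+y_{w^*}+\sum_{k\in\mathcal K_3}r_ky_k,$$

where $s_0$ is determined by $\mathcal F$. Given $\mathcal F$, the $r_k$ are independent gamma variables with shape $\sqrt K+\alpha M$ and rate $\sqrt K+\alpha\sum_my_{km}$. W.h.p. all these rates are at most $2\sqrt K$. The Fisher information for a shift of a gamma law is $\text{rate}^2/(\text{shape}-2)$, which is then $O(\sqrt K)$.

The matrix $|\mathcal K_3|^{-1}\sum_{k\in\mathcal K_3}G_k^\top G_k$ has mean $\mathbf 1\mathbf 1^\top+\alpha^{-1}\mathrm{Id}$. Its expected squared Frobenius deviation is $O(M^2/K)$. So w.h.p. the matrix with rows $y_k$, $k\in\mathcal K_3$, has least singular value at least $c\sqrt K$.

Each suspect row lies in $[0,B]^M$. It therefore equals $\sum_{k\in\mathcal K_3}d_ky_k$ for some $d$ with $\|d\|_2^2=O(M/K)$. The squared Hellinger distance between the conditional laws of $r$ and $r+d$ is

$$O(\sqrt K\,\|d\|_2^2)=O(M/\sqrt K).$$

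Thus the law of $S$ given $(\mathcal F,w^*)$ is within $o(1)$ in total variation of a law that does not depend on $w^*$.

A correct list of novel words identifies $w^*$. The detector therefore succeeds with probability at most $1/(K+1)+o(1)$. Averaging over $\beta$ gives a fixed matrix with the required property. ∎

### H. Proof of Lemma 5

By Chernoff's bound, w.h.p. every $S_m$ lies in $[K/2,2K]$ and every row of $G$ has average in $[1/C,C]$. This gives part 2.

Let $\mathcal C_k$ be the cone spanned by the rows $G_j$, $j\ne k$. Since $\bar\theta_{km}=G_{km}K/(S_m\rho_k)$, it suffices to bound the $\ell_\infty$ distance from $G_k$ to $\mathcal C_k$ below by a constant.

Choose a constant $r\in(0,1/2)$ with $\alpha M\ln\frac{1+r}{1-r}\le\frac12\ln K$. Every vertex $u$ of the box $[1-r,1+r]^M$ has $I(\bar u)\le\frac12\ln K$. By (5) and a union bound, w.h.p. every $\mathcal C_k$ contains this box.

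Let $\xi$ be independent and uniform on $[1-r/2,1+r/2]^M$, and let $\delta\in(0,1]$. If $\mathcal C_k$ contains the box and $G_k$ is within $\delta r/2$ of $\mathcal C_k$, then $G_k+\delta\xi\in\mathcal C_k$. One coordinate of $G_k+\delta\xi$ has density

$$\ell_\delta(u)=\mathbb E\big[(1-\delta\xi_1/u)^{\alpha-1}e^{\alpha\delta\xi_1};\ \delta\xi_1<u\big]$$

with respect to $\mathsf G_\alpha$.

This function is bounded uniformly in $u$ and $\delta$. Indeed, if $\delta/u\le1/4$, the base $1-\delta\xi_1/u$ is at least $1/2$. Otherwise the base has density at most $4/r$, and $s^{\alpha-1}$ is integrable on $(0,1)$. Also $\ell_\delta\to1$ pointwise as $\delta\to0$. Hence $\|\ell_\delta\|_q\to1$ in $L^q(\mathsf G_\alpha)$ for every finite $q$.

Hölder's inequality and (8) give

$$\Pr(G_k+\delta\xi\in\mathcal C_k)\le\|\ell_\delta\|_q^M\,\big(9K^{-1-2\epsilon}\big)^{1-1/q}.$$

Choose $q$ with $(1+2\epsilon)(1-1/q)\ge1+\epsilon$. Then choose a constant $\delta$ with $\|\ell_\delta\|_q^M\le K^{\epsilon/2}$. A union bound over $k$ finishes the proof. ∎

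### I. Proof of Theorem 4

Condition on $\theta$ as in Lemma 5, and put $\zeta=\gamma(1-b)/(5C_0^2)$.

*Separation.* The weight of $\bar\theta_k$ in $\bar A_w$ is $\beta_{wk}\rho_k/\sum_l\beta_{wl}\rho_l$. If $w$ is not a novel word of topic $k$, this is at most $1-(1-b)/C_0^2$. Every convex combination of such rows is therefore at distance at least $5\zeta$ from $\bar\theta_k$.

*Noise.* Let $\mu_w=\frac1M\sum_mA_{wm}\ge\eta/C_0$. Each count $X_{wm}$, and also the total $\sum_mX_{wm}$, is a sum of independent indicators whose variance is at most $N\mu_wM$. By Bernstein's inequality, each is within $\zeta N\mu_w/4$ of its mean, except with probability $2\exp(-c\zeta^2N\mu_w/M)$. Take a union bound over these $W(M+1)$ events. Under the assumption on $N$, w.h.p. $\|\bar X_w-\bar A_w\|_\infty\le\zeta$ for all $w$.

*Correctness.* Let $w$ be novel for topic $k$. Then $V_w$ contains no novel word of that topic. Its convex hull is at distance at least $3\zeta$ from $\bar X_w$, so $w$ is accepted.

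Let $w$ be non-novel. Every novel row is at distance at least $3\zeta$ from $\bar X_w$, and so belongs to $V_w$. The convex hull of the novel rows comes within $2\zeta$ of $\bar X_w$, so $w$ is rejected.

Finally, novel rows of the same topic are within $2\zeta$ of each other, and those of different topics are at least $3\zeta$ apart. The grouping is therefore correct. ∎
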